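\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Index}{\operatorname{Index}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Short Proofs of Optimal Regret for Corrupt Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the corrupt bandit problem, where a learner sees only a randomly distorted version of its rewards. Gajane, Urvoy and Kaufmann showed that two algorithms, kl-UCB-CF and TS-CF, are asymptotically optimal for it. We give short, self-contained proofs of their regret bounds by working directly with likelihood ratios. For kl-UCB-CF, the only deviation inequality we need is Chernoff's bound at a fixed sample size, and the remainder improves from $O(\sqrt{\log T})$ to $O(\log\log T)$. For TS-CF, the hardest step of the usual analysis reduces to the Cauchy--Schwarz inequality and a geometric series. The proofs also cover classical kl-UCB and Thompson sampling with Bernoulli rewards.
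\end{abstract}

\noindent\textbf{Keywords:} multi-armed bandits, corrupted feedback, kl-UCB, Thompson sampling, local privacy

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner pulls one of several arms in each round and tries to collect as much reward as possible. Usually the learner sees what it collects. A recommender system whose users protect their privacy does not: each user may flip a rating at random before sending it, as in the randomized response method of \citet{Warner}. \citet{GUK} modelled such situations as \emph{corrupt bandits}. Their main result is that versions of kl-UCB and of Thompson sampling attain a lower bound on the regret of the type proved by \citet{LR}.

Their two upper bounds rest on substantial outside estimates. For kl-UCB they take from \citet{CGMMS} a self-normalized deviation inequality, proved by peeling and a maximal inequality \citep[see also][]{GC}, and a separate second-order estimate for the suboptimal arms. For Thompson sampling they take from \citet[Lemma~4]{AG} a bound on the expected inverse of a posterior tail. Its proof splits a binomial sum into four ranges and invokes sharp estimates of partial binomial sums.

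Shorter analyses of neighbouring statements have appeared since. \citet{Honda} and \citet[Chapter~10]{LS} avoid peeling by comparing the indices with a level $\eta$ below the best mean. This costs a term of order $\eta\log T$ and one of order at least $\eta^{-2}$, so it does not reach the remainder $O(\sqrt{\log T})$, even without corruption. \citet{HT} and \citet{GHMS} obtain sharper second-order terms for other algorithms, by much longer arguments. \citet{BSH} simplify the analysis of Thompson sampling by modifying the algorithm, and \citet{JXXA} rely on concentration and anti-concentration bounds for the sampling distribution.

We keep the algorithms unchanged and replace each of the three outside estimates by an argument of a few lines.
\begin{itemize}
\item For both algorithms, one telescoping sum bounds the number of samples needed to rule out a suboptimal arm (Lemma~\ref{lem:count}).
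\item For kl-UCB, we count the suboptimal \emph{pulls} made while the best arm is slightly underestimated, rather than the \emph{rounds} in which this happens. A plain union bound then suffices.
\item For Thompson sampling, Cauchy--Schwarz bounds the posterior odds by an integral of likelihood ratios, whose means form a geometric sequence (Lemma~\ref{lem:odds}).
\end{itemize}
We have not seen the last two arguments elsewhere. Borrowed steps are credited where they occur.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:lower} recalls the lower bound. Section~\ref{sec:algos} states the upper bounds, and Section~\ref{sec:privacy} applies them to local privacy. Section~\ref{sec:proofs} contains the complete proofs. The appendix discusses the boundary case of a best arm with mean one.

\section{The Corrupt Bandit Model}
\label{sec:problem}

There are $K$ arms. Arm $a$ has an unknown mean reward $\mu_a\in[0,1]$ and a known continuous \emph{corruption function} $g_a:[0,1]\to[0,1]$. Its $s$-th pull reveals only a Bernoulli feedback $F_{a,s}$ of mean $\lambda_a:=g_a(\mu_a)$, and all these feedbacks are independent. Let $\hat a_t$ be the arm pulled in round $t$, and $N_a(t)$ the number of pulls of $a$ in the first $t$ rounds. We write $\hl_{a,s}$ for the mean of $F_{a,1},\dots,F_{a,s}$ and $\hl_a(t):=\hl_{a,N_a(t)}$.

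Label the arms so that $\mu_1$ is a largest mean, and put $\Delta_a:=\mu_1-\mu_a$. The regret is
\[
\Regret_T:=\sum_{a:\Delta_a>0}\Delta_a\,\bE[N_a(T)].
\]
It is governed by the divergences
\[
D_a:=d(\lambda_a,g_a(\mu_1)),\qquad\text{where}\quad d(x,y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
\]
We use the conventions $0\log0=0$, $0^0=1$, $1/0=\infty$ and $1/\infty=0$.

\section{Lower Bound on the Regret with Corrupted Feedback}
\label{sec:lower}

Fix the corruption functions. An algorithm is \emph{uniformly efficient} if its regret is $o(T^\alpha)$ for every $\alpha>0$ and every choice of mean rewards.

\begin{theorem}[{\citealp[Theorem~1]{GUK}}]
\label{thm:lower}
If $\mu_1<1$, every uniformly efficient algorithm has
\[
\liminf_{T\to\infty}\frac{\Regret_T}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}.
\]
\end{theorem}

The condition $\mu_1<1$ is implicit in the original proof, which raises a mean above $\mu_1$. The appendix shows that it cannot be dropped.

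\section{Algorithms and Upper Bounds on their Regret}
\label{sec:algos}

In this section each $g_a$ is continuous and strictly monotonic, in a direction that may depend on the arm. If $g_a$ is not onto, $g_a^{-1}$ denotes any monotonic extension of its inverse to $[0,1]$. Examples are the linear extension for a linear $g_a$, and the \emph{clipped} extension, which takes values in $[0,1]$. In round $t+1$, both algorithms pull an arm that maximizes a quantity $\Index_a(t)$, with ties broken arbitrarily.

\subsection{kl-UCB with Corrupted Feedback (kl-UCB-CF)}

This algorithm pulls each arm once, and for $t\ge K$ it uses
\[
\Index_a(t):=\max\bigl\{g_a^{-1}(x):\ x\in[0,1],\ N_a(t)\,d(\hl_a(t),x)\le f(t)\bigr\}.
\]
Here $f(t):=\log t+3\log\log t$ for $t\ge3$ and, as is customary, $f(1)=f(2)=f(3)$.

\begin{theorem}
\label{thm:ucb}
There is a constant $C$, depending only on the mean rewards and the corruption functions, such that for all $T\ge1$ kl-UCB-CF satisfies
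\[
\Regret_T\le\sum_{a:\Delta_a>0}\frac{\Delta_a\,f(T)}{D_a}+C.
\]
\end{theorem}

Since $f(T)=\log T+O(\log\log T)$, this implies Theorem~2 of \citet{GUK}, which has the same leading term and the remainder $O(\sqrt{\log T})$.

\subsection{Thompson Sampling with Corrupted Feedback (TS-CF)}

Suppose that arm $a$ has returned $k$ ones and $l$ zeros in the first $t\ge0$ rounds. The algorithm draws $\theta_a(t)$ from $\mathrm{Beta}(k+1,l+1)$, independently for each arm, and uses
\[
\Index_a(t):=g_a^{-1}(\theta_a(t)).
\]

\begin{theorem}[{\citealp[Theorem~3]{GUK}}]
\label{thm:ts}
Suppose that $D_a<\infty$ for at least one suboptimal arm. For each $\psi>0$ there is a constant $C_\psi$, depending only on $\psi$, the mean rewards and the corruption functions, such that for all $T\ge1$ TS-CF satisfies
\[
\Regret_T\le(1+\psi)\sum_{a:\Delta_a>0}\frac{\Delta_a\log T}{D_a}+C_\psi.
\]
\end{theorem}

Every suboptimal arm has $D_a<\infty$ when $\mu_1<1$. The original proof implicitly takes all these divergences to be finite, and the appendix shows that the bound can fail when none is.

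\section{Consequence for Local Differential Privacy}
\label{sec:privacy}

Let each user report a binary reward truthfully with probability $e^\epsilon/(1+e^\epsilon)$ and flip it otherwise, where $\epsilon>0$. This mechanism is $\epsilon$-locally differentially private. Its corruption function is linear with slope $\sigma:=(e^\epsilon-1)/(e^\epsilon+1)$ and takes values in $(0,1)$. Thus $D_a$ is finite, and Pinsker's inequality $d(x,y)\ge2(x-y)^2$ gives $D_a\ge2\sigma^2\Delta_a^2$. As in \citet{GUK}, the upper bounds now quantify the cost of privacy.

\begin{corollary}
With this mechanism, for each $\psi>0$, both algorithms satisfy
\[
\Regret_T\le(1+\psi)\sum_{a:\Delta_a>0}\frac{\log T}{2\sigma^2\Delta_a}+O(1).
\]
\end{corollary}

\section{Proofs}
\label{sec:proofs}

If the first $s\ge0$ feedbacks of arm $a$ contain $k$ ones, their likelihood is
\[
L_{a,s}(x):=x^k(1-x)^{s-k},\qquad x\in[0,1].
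\]
Almost surely $L_{a,s}(\lambda_a)>0$. For $s\ge1$, the function $L_{a,s}$ increases up to $\hl_{a,s}$ and then decreases, and
\begin{equation}
\label{eq:lik}
s\,d(\hl_{a,s},x)=\log\frac{L_{a,s}(\hl_{a,s})}{L_{a,s}(x)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We include this proof for completeness. It is the usual change of measure \citep{LR,GMS}, written with Jensen's inequality.

Fix a suboptimal arm $a$ with $D_a<\infty$. Take $m>\mu_1$ close enough to $\mu_1$ that $v:=g_a(m)$ has $d(\lambda_a,v)<\infty$, and let $\bE'$ refer to the problem with $\mu_a$ replaced by $m$. Put $N:=N_a(T)$ and $Y:=1+T-N$. The likelihood ratio of the observations is $\Lambda:=L_{a,N}(v)/L_{a,N}(\lambda_a)$, so $\bE[\Lambda Y]\le\bE'[Y]$. Each pull of $a$ adds to $\log\Lambda$ a term of conditional mean $-d(\lambda_a,v)$. Using concavity of the logarithm twice,
\[
\log\bE'[Y]\ge\bE[\log Y]+\bE[\log\Lambda]\ge\Bigl(1-\frac{\bE[N]}T\Bigr)\log(1+T)-d(\lambda_a,v)\,\bE[N].
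\]
Uniform efficiency gives $\bE[N]=o(T)$ and $\log\bE'[Y]=o(\log T)$. Hence $d(\lambda_a,v)\,\bE[N]\ge(1-o(1))\log T$. Let $m$ decrease to $\mu_1$ and sum over the arms. \qed

\subsection{A lemma common to both upper bounds}

If $g_a$ is decreasing, replace it by $1-g_a$ and flip every feedback of arm $a$. This leaves both algorithms and $D_a$ unchanged, by the symmetry of $d$ and of the Beta distributions. So from now on every $g_a$ is increasing, and
\begin{equation}
\label{eq:inv}
g_a^{-1}(x)\ge q\iff x\ge g_a(q)\qquad\text{for } x\in[0,1],\ q\in(0,1].
\end{equation}
For $q\in(\mu_a,1]$ and $h\ge0$, define
\[
\cS_a(q,h):=\bigl\{s\ge0:\ L_{a,s}(\lambda_a)\le e^hL_{a,s}(g_a(q))\bigr\}.
\]
These are the sample sizes at which the evidence for the true mean $\mu_a$ against $q$ is at most $h$.

\begin{lemma}
\label{lem:count}
There is a finite constant $c_a(q)$ such that, for all $h\ge0$,
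\[
\bE\,|\cS_a(q,h)|\le\frac h{d(\lambda_a,g_a(q))}+c_a(q).
\]
\end{lemma}

This is a renewal bound in the tradition of \citet{Wald}. Related bounds are used for bandits by \citet{HT} and \citet{GHMS}. The following proof needs no stopping times.

\begin{proof}
Write $\lambda:=\lambda_a$ and $v:=g_a(q)>\lambda$. If $v=1$, then $s\in\cS_a(q,h)$ forces the first $s$ feedbacks to be ones, so the expectation is at most $\sum_{s\ge0}\lambda^s<\infty$. If $v<1$, put
\[
R_s:=\frac{e^h}{1-v}\cdot\frac{L_{a,s}(v)}{L_{a,s}(\lambda)},
\qquad
\Phi(r):=\begin{cases}r&\text{if }0\le r\le1,\\ 1+\log r&\text{if }r\ge1.\end{cases}
\]
Independently of the past, $R_{s+1}/R_s$ equals $v/\lambda$ with probability $\lambda$ and $(1-v)/(1-\lambda)$ otherwise. This factor is at least $1-v$, its mean is at most $1$, and its logarithm has mean $-d(\lambda,v)$.

Since $\Phi$ is concave and increasing, $\Phi(R_s)-\bE[\Phi(R_{s+1})\mid R_s]$ is nonnegative. When $s\in\cS_a(q,h)$, that is, when $R_s\ge1/(1-v)$, both $R_s$ and $R_{s+1}$ are at least $1$, so this difference equals $d(\lambda,v)$. Take expectations and sum over $s$. As $\Phi\ge0$, the sum telescopes to give
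\[
d(\lambda,v)\,\bE\,|\cS_a(q,h)|\le\Phi(R_0)=h+1-\log(1-v).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ucb}}
\label{sec:ucbproof}

We use only that $f$ is positive and nondecreasing and that
\[
B:=\sum_{t\ge1}(1+f(t))\,e^{-f(t)}<\infty.
\]
This holds because the terms are $O(1/(t\log^2t))$. By \eqref{eq:inv}, for any arm $b$ and any $q\in(0,1]$,
\begin{equation}
\label{eq:low}
\Index_b(t)<q\iff\hl_b(t)<g_b(q)\ \text{ and }\ N_b(t)\,d(\hl_b(t),g_b(q))>f(t).
\end{equation}
Fix a suboptimal arm $a$. For $q\in(\mu_a,1]$ we have
\begin{equation}
\label{eq:high}
\Index_a(t)\ge q\implies N_a(t)\in\cS_a(q,f(t)).
\end{equation}
Indeed, write $L:=L_{a,N_a(t)}$. If $\hl_a(t)\ge g_a(q)$, then $L(\lambda_a)\le L(g_a(q))$ by monotonicity. Otherwise \eqref{eq:lik} and \eqref{eq:low} give $L(\lambda_a)\le L(\hl_a(t))\le e^{f(t)}L(g_a(q))$.

For the best arm, define the deviations
\[
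Z_s:=s\,d(\hl_{1,s},\lambda_1)\,\ind\{\hl_{1,s}<\lambda_1\},
\qquad
H:=\sum_{s\ge1}Z_s\,\ind\{Z_s>f(s)\}.
\]
Chernoff's bound states that $\bP(\hl_{1,s}\le x)\le e^{-s\,d(x,\lambda_1)}$ for $0\le x\le\lambda_1$. Applied to the largest value of $\hl_{1,s}$ for which $Z_s>z$, if there is one, it gives $\bP(Z_s>z)\le e^{-z}$ for $z\ge0$. Integrating this tail yields $\bE[Z_s\ind\{Z_s>z\}]\le(1+z)e^{-z}$, and so $\bE[H]\le B$.

Now let $m:=(\mu_a+\mu_1)/2$. Consider the times $K\le t<T$ with $\hat a_{t+1}=a$. They all satisfy $\Index_a(t)\ge\Index_1(t)$, and they have distinct values of $N_a(t)$. We sort them into three groups, writing $s:=N_1(t)\le t$.

\paragraph{(i) $\Index_1(t)\ge\mu_1$.}
By \eqref{eq:high}, $N_a(t)\in\cS_a(\mu_1,f(T))$. By Lemma~\ref{lem:count}, the expected number of these times is at most $f(T)/D_a+c_a(\mu_1)$. If $\lambda_1=1$, then \eqref{eq:low} shows that there are no other times, so assume $\lambda_1<1$.

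\paragraph{(ii) $m\le\Index_1(t)<\mu_1$.}
By \eqref{eq:low}, $Z_s>f(t)\ge f(s)$, and therefore $f(t)\le H$. By \eqref{eq:high}, $N_a(t)\in\cS_a(m,H)$. The variable $H$ is a function of the sequence $(F_{1,j})_{j\ge1}$, which is independent of $(F_{a,j})_{j\ge1}$. Lemma~\ref{lem:count}, applied conditionally on $H$, bounds the expected number of these times by $B/d(\lambda_a,g_a(m))+c_a(m)$.

\paragraph{(iii) $\Index_1(t)<m$.}
Here we use the standard fixed-gap estimate \citep[Chapter~10]{LS}. Put $y:=g_1(m)<\lambda_1$ and $\kappa:=d(y,\lambda_1)>0$. The function
\[
x\mapsto d(x,\lambda_1)-d(x,y)=x\log\frac y{\lambda_1}+(1-x)\log\frac{1-y}{1-\lambda_1}
\]
is decreasing and equals $\kappa$ at $x=y$. So \eqref{eq:low} gives $Z_s>f(t)+s\kappa$. The expected number of these times is at most $\sum_{t\ge1}\sum_{s\ge1}e^{-f(t)-s\kappa}\le B/\kappa$.

\medskip
The bounds in (ii) and (iii) do not depend on $T$. Adding the initial pull, we find that $\bE[N_a(T)]$ is at most $f(T)/D_a$ plus a constant. Multiply by $\Delta_a$ and sum. \qed

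\subsection{Proof of Theorem~\ref{thm:ts}}

Let $\cF_t$ be the history of the first $t$ rounds. Given $\cF_t$, the sample $\theta_a(t)$ has density proportional to $L_{a,N_a(t)}$. We need two facts about such densities. The first replaces the usual passage from Beta tails to binomial tails.

\begin{lemma}
\label{lem:tail}
Let $L(x)=x^k(1-x)^l$ with integers $k,l\ge0$. If $0\le\lambda<v<1$ and $L(\lambda)>0$, then
\[
\frac{\int_v^1L}{\int_0^1L}\le\frac{L(v)}{L(\lambda)}.
\]
\end{lemma}

\begin{proof}
Let $c:=v-\lambda$. The ratio $L(x+c)/L(x)=(1+\frac cx)^k(1-\frac c{1-x})^l$ is nonincreasing on $[\lambda,1-c]$. So $L(x+c)\le L(x)\,L(v)/L(\lambda)$ on that interval. Integrate over it.
\end{proof}

The second fact takes the place of Lemma~4 of \citet{AG}.

\begin{lemma}
\label{lem:odds}
For $0<y<\lambda_1$, the posterior odds $\omega_s:=\int_0^yL_{1,s}\big/\int_y^1L_{1,s}$ satisfy
\[
\sum_{s\ge0}\bE[\omega_s]\le\frac7{(\lambda_1-y)^3}.
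\]
\end{lemma}

\begin{proof}
Let $J$ be the middle third of $[y,\lambda_1]$, and $\delta:=(\lambda_1-y)/3$ its length. By Cauchy--Schwarz, $\delta^2\le\int_JL_{1,s}\cdot\int_J(1/L_{1,s})$. Hence
\[
\omega_s\le\frac{\int_0^yL_{1,s}}{\int_JL_{1,s}}\le\frac1{\delta^2}\int_0^y\!\!\int_J\frac{L_{1,s}(x)}{L_{1,s}(u)}\dd u\dd x.
\]
The integrand is a product of $s$ independent factors, so for $x\le y$ and $u\in J$,
\[
\bE\Bigl[\frac{L_{1,s}(x)}{L_{1,s}(u)}\Bigr]
=\Bigl(\lambda_1\frac xu+(1-\lambda_1)\frac{1-x}{1-u}\Bigr)^s
=\Bigl(1-\frac{(u-x)(\lambda_1-u)}{u(1-u)}\Bigr)^s
\le(1-4\delta^2)^s.
\]
Thus $\bE[\omega_s]\le(1-4\delta^2)^s/\delta$, and the sum is at most $1/(4\delta^3)\le7/(\lambda_1-y)^3$.
\end{proof}

Restricting the denominator to parameters near the truth is a classical step in proofs of posterior consistency \citep{Schwartz}. The closest argument we know for Thompson sampling is that of \citet{LL}. For a countable set of models, they use an exact mean of likelihood ratios to show that the inverse posterior mass of the true model is a martingale.

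To prove the theorem, take $m<\mu_1$ larger than every suboptimal mean and put $y:=g_1(m)$. Fix a suboptimal arm $a$ and sort the times $0\le t<T$ with $\hat a_{t+1}=a$ into two groups.

\paragraph{(i) $\Index_a(t)\ge m$.}
At most $|\cS_a(m,\log T)|$ of these times have $N_a(t)\in\cS_a(m,\log T)$. The event $N_a(t)\notin\cS_a(m,\log T)$ is determined by $\cF_t$, and on it \eqref{eq:inv} and Lemma~\ref{lem:tail} give
\[
\bP(\Index_a(t)\ge m\mid\cF_t)\le\frac{L_{a,N_a(t)}(g_a(m))}{L_{a,N_a(t)}(\lambda_a)}<\frac1T.
\]
So the expected size of this group is at most $\bE\,|\cS_a(m,\log T)|+1$.

\paragraph{(ii) $\Index_a(t)<m$.}
We charge these pulls to pulls of arm $1$, a device due to \citet[Lemma~1]{AG}. Let $E_t$ be the event that every arm other than $1$ has index below $m$. Given $\cF_t$, it is independent of $\theta_1(t)$. Therefore
\begin{align*}
\bP(\hat a_{t+1}=a,\ \Index_a(t)<m\mid\cF_t)
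&\le\bP(E_t,\ \theta_1(t)<y\mid\cF_t)\\
&=\omega_{N_1(t)}\,\bP(E_t,\ \theta_1(t)\ge y\mid\cF_t)\\
&\le\omega_{N_1(t)}\,\bP(\hat a_{t+1}=1\mid\cF_t).
\end{align*}
The pulls of arm $1$ have distinct values of $N_1(t)$. So the expected size of this group is at most $\bE\sum_t\omega_{N_1(t)}\ind\{\hat a_{t+1}=1\}\le\sum_s\bE[\omega_s]$.

\medskip
Lemmas~\ref{lem:count} and~\ref{lem:odds} now give
\begin{equation}
\label{eq:ts}
\bE[N_a(T)]\le\frac{\log T}{d(\lambda_a,g_a(m))}+c_a(m)+1+\frac7{(\lambda_1-g_1(m))^3}.
\end{equation}
As $m$ increases to $\mu_1$, the sum of $\Delta_a/d(\lambda_a,g_a(m))$ over the suboptimal arms tends to the sum of $\Delta_a/D_a$, which is positive by hypothesis. Choose $m$ so that the former is at most $1+\psi$ times the latter. \qed

\section{Conclusion}

The optimality of kl-UCB-CF and TS-CF follows from three short lemmas on the Bernoulli likelihood, together with Chernoff's bound. The corruption functions serve only to translate thresholds on rewards into thresholds on feedback, so the proofs need nothing beyond their continuity and monotonicity. Taking them all to be the identity gives the same proofs for classical Bernoulli bandits.

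\appendix
\renewcommand{\thesection}{\Roman{section}}
\section{The Boundary Case $\mu_1=1$}

Theorems~\ref{thm:lower} and~\ref{thm:ts} each spell out a condition that \citet{GUK} leave implicit. The following examples show that neither condition can be removed. They are not used in the proofs above.

\paragraph{Theorem~\ref{thm:lower}.}
Take two arms with $g_1(x)=g_2(x)=(1+2x)/4$. Run kl-UCB-CF with the clipped inverse, breaking ties in favour of the first arm. By Theorem~\ref{thm:ucb} this algorithm is uniformly efficient. If $\mu_1=1>\mu_2$, group (i) of Section~\ref{sec:ucbproof} is empty, because no index exceeds $1$. The regret is then bounded, although $D_2<\infty$.

\paragraph{Theorem~\ref{thm:ts}.}
If every suboptimal arm has $D_a=\infty$, then \eqref{eq:ts} still gives $\Regret_T=o(\log T)$. The inequality of the theorem would assert bounded regret, and this can fail. Take two arms with $\mu_1=1$, $\mu_2=0$, $g_2(x)=x$ and $g_1(x)=1-e^{-x/(1-x)}$, where $g_1(1)=1$. Arm $1$ always returns one and arm $2$ always returns zero. Put $\ell:=\log(t+2)$ and $q:=\ell/(1+\ell)$. Then
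\[
\bP(\Index_1(t)<q\mid\cF_t)=\Bigl(1-\frac1{t+2}\Bigr)^{N_1(t)+1}\ge\frac1e,
\qquad
\bP(\Index_2(t)\ge q\mid\cF_t)=(1+\ell)^{-N_2(t)-1}.
\]
Arm $2$ is therefore pulled with conditional probability at least $e^{-1}(1+\log(t+2))^{-N_2(t)-1}$. These probabilities have an infinite sum whenever $N_2(t)$ stays bounded. By the conditional Borel--Cantelli lemma, $N_2(t)\to\infty$ almost surely, so the regret is unbounded.

\end{document}
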